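\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{On the Exact Semi-convergence of MR-II for Symmetric Discrete Ill-posed Problems with Power-law Spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Huang and Jia raised the question whether the best iterate of MR-II is as accurate as the best truncated singular value decomposition (TSVD) solution. We determine the error curve of MR-II in the limit of small Gaussian white noise when the eigenvalues have moduli $j^{-\alpha}$ and the exact data have coefficients $j^{-\alpha(1+\beta)}$, with $2\alpha\beta>1$. The matrix is definite or has evenly spread signs, and its order is much larger than the TSVD transition point $k_0$. For $\alpha>1/2$ we prove:
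(i) the ratio of the best MR-II error to the best TSVD error tends to a constant $\Gamma$, given by an extremal problem for entire functions;
(ii) the limiting filter has a bandwidth that is an explicit function of the iteration number, and semi-convergence takes on the order of $k_0^{\alpha/(\alpha+1)}$ steps in the indefinite case and $k_0^{\alpha/(\alpha+2)}$ steps in the definite case;
(iii) if half of the eigenvalues are positive, LSQR needs asymptotically $2^{\alpha/(\alpha+1)}$ times as many matrix-vector products as MR-II, while in the definite case this factor is unbounded;
(iv) $\Gamma<1$ for a mildly ill-posed example and for the problem deriv2 in its eigenbasis, but $\Gamma\to\infty$ as $\beta\to\infty$ for each $\alpha$.
For $\alpha\le1/2$ the error ratio diverges. For exponentially decaying eigenvalues, we show that MR-II matches TSVD in mean square up to a constant factor.
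\end{abstract}

\section{Introduction}

We study the system
\begin{equation}\label{prob}
Ax=b,\qquad b=\hat b+e,\qquad \hat b=Ax_{true},
\end{equation}
where $A\in\R^{n\times n}$ is symmetric and $e\sim N(0,\eta^2I)$ is white noise. The eigenvalues of $A$ satisfy $|\lambda_1|>\dots>|\lambda_n|>0$, and $v_1,\dots,v_n$ are orthonormal eigenvectors. The problem is called severely ill-posed if $|\lambda_j|$ decays exponentially. If $|\lambda_j|=j^{-\alpha}$, it is called moderately ill-posed for $\alpha>1$ and mildly ill-posed for $\alpha\le1$. As in \cite{hansen98,hj}, the discrete Picard condition is modeled by
\begin{equation}\label{picard}
v_j^T\hat b=|\lambda_j|^{1+\beta},\qquad\beta>0,
\end{equation}
where signs have been absorbed into the $v_j$. The usual benchmark for a regularization method is the best of the TSVD solutions
\[
x_k=\sum_{j\le k}\frac{v_j^Tb}{\lambda_j}v_j .
\]
Its index is near the transition point $k_0$ at which the coefficients \eqref{picard} reach the noise level $\eta$.

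Hanke's MR-II \cite{hanke95} avoids the spectral decomposition and uses one product with $A$ per step. Its iterate $x^{(k)}$ minimizes $\|b-Ax\|$ over ${\rm span}\{Ab,\dots,A^kb\}$. The error first falls and then rises, which is known as semi-convergence. Huang and Jia \cite{hj} say that a solver has the \emph{full regularization} if its best iterate is at least as accurate as the best TSVD solution, and the \emph{partial regularization} otherwise. Their subspace estimates and experiments suggest the following picture. For severely and moderately ill-posed problems, MR-II has the full regularization and attains it at step $k_0$. For mildly ill-posed problems it generally has only the partial regularization. It matches LSQR at half the cost. They leave a proof of the full regularization open.

For noise of bounded norm, order-optimal stopping rules and upper bounds on stopping indices go back to Nemirovskii \cite{nem} and, for MR-II, to Hanke \cite{hanke95}. Jensen and Hansen \cite{jensen} examine how the starting vector $Ab$ suppresses noise. For LSQR, Jia \cite{jia1,jia2} sharpens the subspace approach and shows that the Ritz values approximate the large singular values in natural order when these decay fast enough. Hucker and Rei\ss\ \cite{hr} prove minimax rates under white noise for interpolated conjugate gradient iterates on the normal equations when $\alpha>1/2$; see \cite{hrs} for comparisons of prediction errors. These results give bounds or rates. The definition of full regularization and the question of a factor two in cost call for exact constants.

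In this paper we find these constants under the following assumptions.

\medskip\noindent{\bf Model (M).} Condition \eqref{picard} holds, $|\lambda_j|=j^{-\alpha}$, and $2\alpha\beta>1$, which means that $\|x_{true}\|$ stays bounded as $n$ grows. The signs of the $\lambda_j$ come from a fixed infinite sequence of one of two kinds.
\begin{itemize}
\item \emph{Indefinite:} $\#\{j\le J:\lambda_j>0\}=pJ+O(1)$ for some $0<p<1$. We set $d=1$.
\item \emph{Definite:} all signs agree, and without loss of generality are positive. We set $p=1$, $d=2$.
\end{itemize}
We put $\tau=\eta^{1/(1+\beta)}$ and $k_0=\tau^{-1/\alpha}$, and let $\eta\to0$ with $n/k_0\to\infty$.
\medskip

Our main result, Theorem~\ref{main}, states that for $\alpha>1/2$ and $0<\kappa<\infty$,
\[
\frac{k}{k_0^{\alpha/(\alpha+d)}}\to\kappa
\quad\Longrightarrow\quad
k_0^{2\alpha\beta-1}\|x^{(k)}-x_{true}\|^2\to E(s(\kappa))\quad\text{in probability}.
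\]
Here $E(s)$ is the error of a deterministic filter of bandwidth $s$, and $s(\kappa)$ is an explicit multiple of $\kappa^{1+\alpha/d}$. This changes the picture above in three ways. Semi-convergence occurs long before step $k_0$. Accuracy within a constant of TSVD holds exactly when $\alpha>1/2$, and whether the constant is below one depends on $\beta$. The gain over LSQR is $2^{\alpha/(\alpha+1)}$ for $p=1/2$, and it is unbounded for definite problems.

The proofs draw on several earlier ideas. Testing a residual polynomial against itself with its smallest zeros removed is Nemirovskii's device, and Hanke \cite[Chapter~6]{hanke95} analyzes MR-II through these zeros and the second derivative at the origin. Interpolation between iterates is taken from \cite{hr}. Scaling limits of orthogonal polynomials for a fixed measure are characterized in \cite{elw}; our measures vary with $\eta$ and have a limit that is not homogeneous. The constrained equilibrium problem behind Section~\ref{s4} is due to Rakhmanov \cite{rakh} and was applied to Krylov methods in \cite{bk,kuij}. The representation of its solution by arcsine laws follows \cite{br}. That theory describes the polynomials on an exponential scale, whereas the error is decided in a much smaller neighborhood of the origin. Our main task is to identify the limit in that neighborhood and to match the two scales.

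Section~\ref{s2} gives bounds for the residual polynomials with an arbitrary spectrum. Section~\ref{s3} identifies their limits, and Section~\ref{s4} relates each limit to the iteration number. Section~\ref{s5} compares MR-II with TSVD, and Section~\ref{s6} compares it with LSQR. Two test problems are worked out in Section~\ref{s7}, and Section~\ref{s8} concludes.

We assume exact arithmetic and write $\|\cdot\|$ for the 2-norm. The letters $c,C$ denote positive constants that are independent of $\eta$ and may change from line to line.

\section{MR-II and its residual polynomials}\label{s2}

Let $\mu$ be a positive measure on $\R\setminus\{0\}$ consisting of $n$ atoms. Call a real polynomial $r$ \emph{admissible} if $r(0)=1$ and $r'(0)=0$. For $0\le k\le n$, let $r_k$ be the unique admissible polynomial of degree at most $k+1$ that minimizes $\int r^2d\mu$. Then $r_0=1$, $r_n$ vanishes at all atoms, and
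\begin{equation}\label{orth}
\int r_k(t)q(t)t^2\,d\mu(t)=0\qquad\text{for }\deg q\le k-1 .
\end{equation}
For $\mu=\sum_j(v_j^Tb)^2\delta_{\lambda_j}$ we have $x^{(k)}=A^{-1}(I-r_k(A))b$.

A \emph{path polynomial of index $k$} is a convex combination $r=(1-\vartheta)r_{k-1}+\vartheta r_k$. We write $\psi(x)=(1+x)\exp(-x)$.

\begin{thm}\label{poly}
Let $r\not\equiv1$ be a path polynomial of index $k$. Its zeros $\theta_i$ are real and of both signs, and
\begin{equation}\label{gauss}
\rho^2=\rho(r)^2:=-r''(0)=\sum_i\theta_i^{-2},\qquad |r(z)|\le\exp(\rho^2|z|^2/2)\quad(z\in\C).
\end{equation}
Let $\theta_-<0<\theta_+$ be the zeros adjacent to the origin, so that $\mathcal I=(\theta_-,\theta_+)\supset(-1/\rho,1/\rho)$. Then
\begin{gather}
\max\{0,1-\rho^2t^2\}\le r(t)\le\psi(\rho|t|)\qquad(t\in\mathcal I),\label{inside}\\
\int_{\R\setminus\mathcal I}r^2\,d\mu\le6\rho^2\int_{\mathcal I}t^2r\,d\mu .\label{outside}
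\end{gather}
Unless $r$ vanishes at all atoms, $\deg r\ge k-1$ and an atom lies strictly between any two zeros.
\end{thm}

{\em Proof}.
If $q$ is admissible and $\deg q\le k$, then $r-q=\vartheta(r_k-r_{k-1})+(r_{k-1}-q)$, and \eqref{orth} gives
\[
\int r(r-q)\,d\mu=-\vartheta(1-\vartheta)\int(r_k-r_{k-1})^2d\mu\le0 .
\]
Let $\theta,\theta'$ be two real zeros of $r$ or a conjugate pair. The polynomial $q=r-t^2r/((t-\theta)(t-\theta'))$ is admissible and has lower degree than $r$. Hence
\begin{equation}\label{test}
\int\frac{t^2r(t)^2}{(t-\theta)(t-\theta')}\,d\mu(t)\le0 .
\end{equation}
Suppose that $r$ does not vanish at all atoms. Then \eqref{test} excludes nonreal zeros and forces an atom between any two real ones. Also $\deg r\ge k-1$, since otherwise \eqref{orth} would give $\int r^2t^2d\mu=0$. If $r$ does vanish at all $n$ atoms, its zeros are real because $\deg r\le n+1$.

The condition $r'(0)=0$ means $\sum_i1/\theta_i=0$. This gives zeros of both signs and the formula for $\rho^2$. Together with $|1-z|\le\exp(-\operatorname{Re}z+|z|^2/2)$, it proves \eqref{gauss}.

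For $t\in\mathcal I$ put $u_i=t/\theta_i<1$. Then
\[
-\log r(t)=\sum_i\bigl(-\log(1-u_i)-u_i\bigr)\ge\sum_i\bigl(|u_i|-\log(1+|u_i|)\bigr)\ge\rho|t|-\log(1+\rho|t|),
\]
because $v\mapsto\sqrt v-\log(1+\sqrt v)$ is concave and vanishes at $0$, hence is subadditive. If $\rho|t|<1$, expanding the logarithms gives $-\log r(t)\le\sum_{l\ge2}(\rho|t|)^l/l$. Thus $r(t)\ge(1-\rho|t|)\exp(\rho|t|)\ge1-\rho^2t^2$, and \eqref{inside} follows.

Finally, apply \eqref{test} to $\theta_\pm$, whose moduli we denote by $\theta_{\min}\le\theta_{\max}$. Outside the closure of $\mathcal I$,
\[
\frac{t^2}{(t-\theta_+)(t-\theta_-)}\ge\frac{\theta_{\min}}{2\theta_{\max}} .
\]
Inside $\mathcal I$, the product of the other factors of $r$ is at most $\exp(t/\theta_++t/\theta_-)\le3$. So
\[
\frac{r(t)}{(\theta_+-t)(t-\theta_-)}\le\frac3{\theta_{\min}\theta_{\max}} .
\]
Since $\theta_{\min}^{-2}\le\rho^2$, we obtain \eqref{outside}. \qed

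\medskip
These bounds already give an estimate that needs no model for the spectrum or the noise.

\begin{thm}\label{general}
Suppose that all $v_j^Tb\ne0$. There is an absolute constant $C$ such that, for every $\delta>0$,
\[
\min_k\|x^{(k)}-x_{true}\|\le C\bigl(\|\exp(-|A|/\delta)x_{true}\|+\|A(A^2+\delta^2I)^{-1}e\|\bigr).
\]
\end{thm}

{\em Proof}.
Let $B$ be the sum in parentheses. For a path polynomial with $4\le\delta\rho\le8$, put $x(r)=A^{-1}(I-r(A))b$. If $\lambda_j\in\mathcal I$, then by \eqref{inside} the $j$th component of $x(r)-x_{true}$ has modulus at most
\[
\psi(\rho|\lambda_j|)|v_j^Tx_{true}|+\min\{1,\rho^2\lambda_j^2\}|v_j^Te/\lambda_j| .
\]
Otherwise $|\lambda_j|\ge\delta/8$, and the component is $(v_j^Te-r(\lambda_j)v_j^Tb)/\lambda_j$. By \eqref{outside} and $b=Ax_{true}+e$,
\[
\sum_{\lambda_j\notin\mathcal I}\frac{r(\lambda_j)^2(v_j^Tb)^2}{\lambda_j^2}\le6\rho^4\sum_j\lambda_j^2\psi(\rho|\lambda_j|)(v_j^Tb)^2\le CB^2 .
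\]
Therefore $\|x(r)-x_{true}\|\le CB$.

Let $k$ be the first index with $\delta\rho(r_k)\ge4$. If there is none, then all $|\lambda_j|>\delta/4$, and $x^{(n)}=A^{-1}b$ satisfies the bound. If $\delta\rho(r_k)\le8$, then $x^{(k)}$ does. In the remaining case we use that $\rho^2$ is affine on the segment from $r_{k-1}$ to $r_k$. This segment contains points $q_1,q_2$ at which $\delta^2\rho^2$ exceeds its initial value by $16$ and $32$. The first part applies to both, and $x^{(k-1)}=2x(q_1)-x(q_2)$. \qed

\medskip
{\bf Remark 2.1}\ \ Let $|\lambda_j|=\exp(-\alpha j)$, assume \eqref{picard}, and suppose that $\delta=\eta^{1/(1+\beta)}$ lies in $[|\lambda_n|,|\lambda_1|]$. Summing geometric series gives $\mathbb EB^2\le C\delta^{2\beta}$. Every TSVD solution has mean square error at least $\max_j\min\{|\lambda_j|^{2\beta},\eta^2/\lambda_j^2\}\ge c\delta^{2\beta}$. So for these severely ill-posed problems, whatever the signs,
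\[
\mathbb E\min_k\|x^{(k)}-x_{true}\|^2\le C(\alpha,\beta)\min_k\mathbb E\|x_k-x_{true}\|^2 .
\]

\section{The limiting filters of MR-II}\label{s3}

From now on we assume (M) and write
\[
\gamma=1/\alpha,\qquad m=2+2\beta,\qquad g=d\gamma .
\]
Note that $2\beta>\gamma$. Let $\eta\to0$ along an arbitrary sequence. To prove convergence in probability, we may take $v_j^Te=\eta\xi_j$ with a single sequence of independent standard normal variables $\xi_j$, and prove almost sure convergence. Put
\[
t_j=\frac{\lambda_j}{\tau},\qquad \zeta_j=\frac{v_j^Tb}{\eta}=|t_j|^{1+\beta}+\xi_j,\qquad \mu_\eta=\frac1{k_0}\sum_{j\le n}\zeta_j^2\delta_{t_j},
\]
so that $|t_j|=(k_0/j)^\alpha$. The polynomials $r_k$ now refer to $\mu_\eta$, and $x^{(k)}=A^{-1}(I-r_k(A/\tau))b$.

Almost surely, all $\zeta_j$ are nonzero, and the sums of $\xi_j$ and of $\xi_j^2-1$ over those $j\le J$ for which $\lambda_j$ has a given sign are $o(J)$. We fix such a realization and let constants depend on it. Everything below is then deterministic. Define
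\[
d\omega=\gamma|t|^{-1-\gamma}\bigl(p\mathbf 1_{t>0}+(1-p)\mathbf 1_{t<0}\bigr)dt,\qquad dw=(1+|t|^m)\,d\omega .
\]
Summation by parts gives the vague limits on $\R\setminus\{0\}$
\begin{equation}\label{lln}
\frac1{k_0}\sum\delta_{t_j}\to\omega,\qquad\frac1{k_0}\sum\xi_j\delta_{t_j}\to0,\qquad\frac1{k_0}\sum\xi_j^2\delta_{t_j}\to\omega,\qquad\mu_\eta\to w .
\end{equation}
Since $\sum_{j\le J}\xi_j^2\le CJ$, we also have, for all $T>0$,
\begin{equation}\label{dyadic}
\frac1{k_0}\sum_{|t_j|\ge T}(1+\xi_j^2)\le CT^{-\gamma},\qquad\mu_\eta(T\le|t|\le2T)\le C(1+T^m)T^{-\gamma}.
\end{equation}

For the rest of this section and in Section~\ref{s4}, let $\alpha>1/2$, that is, $\gamma<2$. Summing \eqref{inside} and \eqref{outside} over dyadic intervals gives, for all path polynomials $r\not\equiv1$,
\begin{equation}\label{apriori}
\int_{|t|\ge1}r^2d\mu_\eta\le C(\rho^\gamma+\rho^{\gamma-m}),
\end{equation}
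with $C$ independent of $r$.

We next define the limit of the least squares problem. For $s>0$, let $\mathcal A_s$ consist of the real entire functions $R$ such that $R(0)=1$, $R'(0)=0$, $\int_{|t|\ge1}R^2dw<\infty$, and $f(u)=R(u^d)$ has exponential type at most $s$. Define
\begin{gather}
J(R)=\int\bigl(|t|^mR^2+R^2-1\bigr)d\omega,\qquad R_s=\arg\min_{R\in\mathcal A_s}J(R),\label{defR}\\
E(s)=\int\left(|t|^{2\beta}R_s(t)^2+\frac{(1-R_s(t))^2}{t^2}\right)d\omega(t).\label{defE}
\end{gather}
Thus $J$ is the squared residual with the infinite noise energy subtracted. The quantity $E(s)$ is the squared bias plus the variance of the filter $1-R_s$.

To see that $R_s$ is well defined, we pass to the variable $u$, where $t=u^d$. For a measure $\mu$, put $\tilde\mu=\mu$ if $d=1$. If $d=2$, let $\tilde\mu$ be the even measure whose image under $u\mapsto u^2$ is $\mu$. In both cases the density of $\tilde w$ is comparable to $(1+|u|^{dm})|u|^{-1-g}$ on the whole line, and $dm>1+g$.

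We use a standard property of Paley--Wiener spaces. If $h\in L^2(\R)$ is entire of type at most $s$, then for each $l\ge0$,
\begin{equation}\label{pw}
\sup_\R|h^{(l)}|^2+\int_\R|h|^2du\le C_{s,l}\int_{|u|\ge1}|h|^2du .
\end{equation}
Indeed, restriction to $[-1,1]$ is compact on this space, and by analyticity its norm is less than one.

The set $\mathcal A_s$ is nonempty, since the Fourier transform $\hat f$ can be chosen in $C_c^\infty(-s,s)$ with finitely many prescribed moments. The allowed variations of $f$ are $u^{2d}h$, where $h$ is real entire of type at most $s$, even if $d=2$, and $\int h^2u^{4d}d\tilde w<\infty$. By \eqref{pw}, this integral is equivalent to a squared Sobolev norm of $\hat h$. These $h$ therefore form a Hilbert space, and dilation and mollification show that those with $\hat h\in C_c^\infty(-s,s)$ are dense. Such a variation changes $J$ by
\[
2\int fhu^{2d}\,d\tilde w+\int h^2u^{4d}\,d\tilde w .
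\]
The linear term is bounded because $g<2d$. Hence $R_s$ exists, and it is the unique member of $\mathcal A_s$ with
\begin{equation}\label{euler}
\int f(u)h(u)u^{2d}\,d\tilde w(u)=0\qquad\text{whenever }\hat h\in C_c^\infty(-s,s).
\end{equation}
Moreover $0<E(s)<\infty$, since $\gamma<\min\{2,2\beta\}$.

\begin{thm}\label{limit}
Assume {\rm(M)} with $\alpha>1/2$. Let $r_\eta$ be path polynomials for $\mu_\eta$ with $\rho(r_\eta)\to\rho\in(0,\infty)$. Then a subsequence converges locally uniformly on $\C$ to a function $R$. The exponential type $s$ of $R(u^d)$ is finite and positive, and $R=R_s$.
\end{thm}

{\em Proof}.
By \eqref{gauss} and Montel's theorem, we may assume that $r_\eta\to R$. Put $f_\eta(u)=r_\eta(u^d)$ and $f(u)=R(u^d)$. By \eqref{lln}, the bound \eqref{apriori} holds for $R$ and $w$. In particular $f\in L^2(\R)$. Since $f$ is entire and $f(0)=1$, it is not rational.

As $t_n\to0$, eventually $r_\eta(t_n)\ne0$, so the last assertion of Theorem~\ref{poly} applies. If $d=1$, all zeros of $f_\eta$ are real. If $d=2$, then $r_\eta$ has exactly one negative zero, and $\sum1/\theta_i=0$ gives $\theta_-^{-2}\ge\rho(r_\eta)^2/2$. In that case $f_\eta$ has just two nonreal zeros, and they remain bounded.

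Fix an integer $N\ge d(m+2)$ such that all zeros of $f_\eta$ lie in $|\im z|\le N/2$. Comparing linear factors and using symmetry about $\R$, we get
\begin{equation}\label{mono}
|f_\eta(x+iy')|\le|f_\eta(x+iy)|\qquad(|y'|\le y,\ y\ge N).
\end{equation}

\emph{Step 1: Cauchy transforms.} Define
\[
d\sigma_\eta=f_\eta u^{2d}d\tilde\mu_\eta,\qquad d\sigma=fu^{2d}d\tilde w,\qquad G_\eta(z)=\int\frac{d\sigma_\eta(u)}{u-z},\qquad H_\eta=f_\eta G_\eta .
\]
If $r_\eta$ has index $k$, then $\deg f_\eta\le d(k+1)$, and by \eqref{orth} the moments of $\sigma_\eta$ vanish up to order $d(k-2)$. Consequently
\begin{equation}\label{ident}
H_\eta(z)-\int\frac{f_\eta(u)\,d\sigma_\eta(u)}{u-z}=-\int\frac{f_\eta(u)-f_\eta(z)}{u-z}\,d\sigma_\eta(u)
\end{equation}
is a polynomial of degree at most $3d-2$. Introduce the regularized transform
\[
\mathcal C\sigma(z)=\int\left(\frac{1+z^2}{1+u^2}\right)^N\frac{d\sigma(u)}{u-z}.
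\]
Then $G_\eta=\mathcal C\sigma_\eta+P_\eta$ and $H_\eta=\mathcal C(f_\eta\sigma_\eta)+Q_\eta$, with polynomials $P_\eta,Q_\eta$ of degree less than $2N$.

By \eqref{dyadic} and \eqref{apriori}, the measures $(1+u^2)^{-N}|\sigma_\eta|$ and $(1+u^2)^{-N}f_\eta\sigma_\eta$ have bounded mass, and uniformly small mass near $0$ and $\infty$. By \eqref{lln}, the two regularized transforms therefore converge off $\R$ to $\mathcal C\sigma$ and $\mathcal C(f\sigma)$.

The coefficients of $(P_\eta,Q_\eta)$ are bounded. Otherwise, dividing $f_\eta G_\eta=H_\eta$ by their norm and passing to a subsequence would give $fP=Q$ with $(P,Q)\ne(0,0)$, and $f$ would be rational. Thus, along a subsequence, $G_\eta\to G=\mathcal C\sigma+P$ and $H_\eta\to H=fG$, and
\begin{equation}\label{GH}
|G_\eta(z)|+|H_\eta(z)|\le C|z|^{2N}\qquad(|\im z|\ge1).
\end{equation}

\emph{Step 2: a lower bound on a half-plane.} For real $x$, take the divided difference of $H_\eta$ at the $2N$ points $x\pm i,\dots,x\pm Ni$. It annihilates the polynomial \eqref{ident}, so it equals
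\[
\int\frac{f_\eta(u)^2u^{2d}\,d\tilde\mu_\eta(u)}{\prod_{l=1}^N((u-x)^2+l^2)}\ge c(1+|x|)^{-2N}.
\]
The inequality follows by integrating over $[1,2]$ only. The coefficients of the divided difference do not depend on $x$. Hence $|H_\eta|\ge c(1+|x|)^{-2N}$ at one of the $2N$ points. By \eqref{GH} and \eqref{mono}, there is a constant $C_1$ such that
\begin{equation}\label{lower}
W_\eta(z):=\log|C_1z^{4N}f_\eta(z)|\ge0\qquad(\im z\ge N).
\end{equation}
The function $W_\eta$ is harmonic on this half-plane, and $W_\eta(2Ni)$ is bounded. For $z=x+iy$, apply Harnack's inequality at $x+i(|x|+|y|+2N)$ and then \eqref{mono}. This gives
\begin{equation}\label{type}
\log|f_\eta(z)|\le C(1+|z|)\qquad(z\in\C).
\end{equation}

\emph{Step 3: identification.} By \eqref{type}, $f$ has finite exponential type $s$, so $R\in\mathcal A_s$. The Paley--Wiener theorem shows that $s>0$ and $s=\limsup_{y\to\infty}y^{-1}\log|f(iy)|$. The nonnegative harmonic function $W=\lim W_\eta$ therefore has the representation
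\begin{equation}\label{herglotz}
W(x+iy)=s(y-N)+\frac1\pi\int\frac{(y-N)W(u+iN)}{(u-x)^2+(y-N)^2}\,du\qquad(y>N).
\end{equation}
In particular $W\ge s(y-N)$. Since $G=H/f$, we obtain $|G(z)|\le C|z|^{6N}\exp(-s|\im z|)$ for $|\im z|\ge N$.

Let $\hat h\in C_c^\infty(-s,s)$. For some $s'<s$ and all $l$, we have $|h(z)|\le C_l(1+|z|)^{-l}\exp(s'|\im z|)$. Cauchy's formula for $h(z)(1+z^2)^N$ and Fubini's theorem give
\[
\int h\,d\sigma=-\frac1{2\pi i}\int_{\partial\{|\im z|<y\}}h(z)G(z)\,dz,
\]
because the polynomial part of $G$ contributes nothing. The right side tends to zero as $y\to\infty$. This proves \eqref{euler}, so $R=R_s$. \qed

\section{The number of iterations of MR-II}\label{s4}

Theorem~\ref{limit} does not say which iterate produces $R_s$. The answer depends on the large eigenvalues, which have disappeared in the limit \eqref{lln}. Put
\[
L=k_0^{1/(1+g)}=k_0^{\alpha/(\alpha+d)} .
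\]
Let $(c_+,c_-)=(p,1-p)$ if $d=1$, and $(c_+,c_-)=(1,1)$ if $d=2$. We call the atoms of $\tilde\mu_\eta$ \emph{nodes}. Their moduli are $(k_0/j)^{1/g}$, and (M) gives two facts about them.
\begin{itemize}
\item[(N1)] For fixed $x>0$, the number of nodes with $\pm u>Lx$ is $c_\pm Lx^{-g}+O(1)$.
\item[(N2)] For $1\le T\le CL$, the distance between consecutive nodes near $\pm T$ is comparable to $(T/L)^{1+g}$.
\end{itemize}

Choose $a_\pm>0$ so that a random variable $X$ with the arcsine law on $[-a_-,a_+]$ satisfies
\begin{equation}\label{arcsine}
\mathbb E\max\{X,0\}^g=c_+,\qquad\mathbb E\max\{-X,0\}^g=c_- .
\end{equation}
There is exactly one choice. Indeed, write $X=a(y+\cos\phi)$ with $\phi$ uniform on $[0,\pi]$. The ratio of the two expectations increases from $0$ to $\infty$ as $y$ runs through $(-1,1)$, and $a$ then fixes the scale. Define
\begin{equation}\label{clock}
s(\kappa)=\frac{(d\kappa)^{1+\alpha/d}}{(1+\alpha/d)\sqrt{a_+a_-}} .
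\end{equation}

\begin{thm}\label{count}
Along the subsequence in Theorem~\ref{limit}, the index $k$ of $r_\eta$ satisfies $k/L\to\kappa$, where $s(\kappa)=s$.
\end{thm}

{\em Proof}.
We keep the notation of the previous proof. By \eqref{type}, Jensen's formula and the absence of zeros near the origin, $f_\eta$ has at most $Cy$ zeros in $|z|\le y$, for every $y>0$. Any two real zeros of the same sign enclose a node, so by (N1) there are $O(L)$ zeros in $|z|>L$. Hence
\[
\deg f_\eta=dk+O(1)\le M:=\lceil CL\rceil .
\]

\emph{Step 1: the intermediate range.} We show that, for some $\varepsilon>0$,
\begin{equation}\label{middle}
\log|f_\eta(x+iN)|\le C(1+x^2/L)\qquad(|x|\le\varepsilon L/2).
\end{equation}
Put $\ell=\varepsilon L$ and $F(u)=f_\eta(u)(1-u^2/\ell^2)^M$. Let $S=|F(u_0)|$ be the maximum of $|F|$ on $[-\ell,\ell]$. On $[-\ell/2,\ell/2]$ we have $|f_\eta|\le(4/3)^MS$. Chebyshev's growth bound then gives $|f_\eta|\le(16/3)^MS$ on $[-\ell,\ell]$. Since $\frac{16}3(1-0.95^2)<1$, it follows that $T:=|u_0|\le0.95\,\ell$.

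If $T$ is below a fixed bound, then $S\le C$ by \eqref{type}. Suppose that $T$ is large. By Bernstein's inequality, $|f_\eta|\ge|F|\ge S/2$ on an interval $\Delta$ of length $c\varepsilon$ extending from $u_0$ towards the origin, with $c$ independent of $\varepsilon$. By (N2), the node spacing there is at most $C\varepsilon^{1+g}$. Fix $\varepsilon$ so small that this is much less than $c\varepsilon$. Then $\Delta$ contains at least $ck_0T^{-1-g}$ nodes.

By \eqref{dyadic}, at most $Ck_0T^{-g-dm}$ of these nodes have $|\xi_j|>|t_j|^{1+\beta}/2$. For large $T$ this is less than half of them. Each of the others has mass at least $cT^{dm}/k_0$. Thus
\[
\tilde\mu_\eta(\Delta)\ge cT^{dm-1-g}\ge c,
\]
and \eqref{apriori} again gives $S\le C$. The Bernstein--Walsh inequality now yields $|F(x+iN)|\le S\exp(CM/\ell)\le C$ for $|x|\le\ell/2$. Dividing by the weight proves \eqref{middle}.

\emph{Step 2: the zeros on the scale $L$.} Let $\nu^\eta=L^{-1}\sum\delta_{\theta/L}$, summed over the real zeros of $f_\eta$. By the zero counts above, these measures are bounded and tight. Pass to a subsequence on which they converge to a measure $\nu$ of mass $K=\lim dk/L$. Then
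\[
\nu([-x,x])\le Cx,\qquad\nu\le\nu_\infty,
\]
where $\nu_\infty$ is the limiting distribution of the nodes, given by $\nu_\infty(\{\pm u>x\})=c_\pm x^{-g}$. Define
\[
U(z)=\int\log|1-z/x|\,d\nu(x).
\]

In any range $cL\le|u|\le CL$, each unit interval contains $O(1)$ zeros, by (N2). The logarithmic singularities are therefore uniformly integrable, and
\begin{equation}\label{macro}
L^{-1}\log|f_\eta(Lx+iN)|\to U(x)\quad\text{locally uniformly on }\R\setminus\{0\}.
\end{equation}
The left side is also at most $C\log(2+|x|)$ for all real $x$. By \eqref{lower}, $U\ge0$ on $\R$, and hence on $\C$. Away from $0$ the measure $\nu$ has a locally bounded density, so $U$ is continuous there. It is also continuous at $0$, because $0\le U(z)\le\int\log(1+|z/x|)\,d\nu(x)$.

We claim that
\begin{equation}\label{sat}
\nu=\nu_\infty\quad\text{on }\{x\in\R:U(x)>0\}.
\end{equation}
Let $\Delta$ be a compact interval in this set, and let $u\in L\Delta$ be a node. Its index $j$ is of order $L$, so $|\xi_j|\le C\sqrt L$, while $|t_j|^{1+\beta}\ge cL$. Its mass is thus at least $1/k_0$ for small $\eta$, and \eqref{apriori} gives $|f_\eta(u)|\le C\sqrt{k_0}$. On the other hand, $|f_\eta(u+iN)|\ge\exp(cL)$ by \eqref{macro}.

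Let $\delta$ be the distance from $u$ to the nearest zero. If $\delta>0$, the local and total zero counts give
\[
\left|\frac{f_\eta(u+iN)}{f_\eta(u)}\right|^2\le C\prod_{\theta\text{ real}}\left(1+\frac{N^2}{(u-\theta)^2}\right)\le C\min\{1,\delta\}^{-C}.
\]
Since $k_0=L^{1+g}$, the distance $\delta$ is exponentially small in $L$. The nodes in $L\Delta$ are uniformly separated by (N2), so each has its own zero next to it. This proves \eqref{sat}.

\emph{Step 3: determination of $U$.} With $X$ as in \eqref{arcsine}, the function $\mathcal G(z)=\mathbb E\log|1-z/X|$ is the Green function of the complement of $[-a_-,a_+]$ with pole at infinity. Put
\[
\nu_K(B)=\int_0^K\mathbb P(v^{-1/g}X\in B)\,dv,\qquad U_K(z)=\int\log|1-z/x|\,d\nu_K(x)=\int_0^K\mathcal G(v^{1/g}z)\,dv .
\]
By \eqref{arcsine}, the first formula with $K=\infty$ gives exactly $\nu_\infty$. Hence $\nu_K\le\nu_\infty$, with equality outside $K^{-1/g}[-a_-,a_+]$. So $U_K$ is continuous and nonnegative, and $(\nu_K,U_K)$ also satisfies \eqref{sat}.

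The measures $\nu$ and $\nu_K$ have the same mass, and their densities are $O(|x|^{-1-g})$ at infinity. Therefore $U-U_K$ is bounded on $\C$. On the open set where it is positive, we have $U>0$ and so $\nu=\nu_\infty\ge\nu_K$. Thus $U-U_K$ is subharmonic on that set. It follows that $\max\{U-U_K,0\}$ is bounded and subharmonic on $\C$, hence constant. It vanishes at the origin, so $U\le U_K$. Exchanging the roles of the two functions gives $U=U_K$.

\emph{Step 4: matching the two scales.} Each $W_\eta$ grows only logarithmically, so its Poisson formula has no linear term:
\[
W_\eta(i(N+1))=\frac1\pi\int\frac{W_\eta(u+iN)}{1+u^2}\,du .
\]
Split the integral at $|u|=T$ and $|u|=\delta L$, where $T\ge2$ and $\delta<\varepsilon/2$. The inner part converges to the corresponding integral of $W$. By \eqref{lower} and \eqref{middle}, the middle part lies between $0$ and $C(T^{-1}\log T+\delta)$. By \eqref{macro} and dominated convergence, the outer part tends to $\pi^{-1}\int_{|x|\ge\delta}U(x)x^{-2}dx$.

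Let $T\to\infty$ and $\delta\to0$, and compare with \eqref{herglotz}. We obtain
\[
s=\frac1\pi\int_\R\frac{U(x)}{x^2}\,dx .
\]
The Poisson formula for $\mathcal G$ gives $\pi^{-1}\int\mathcal G(x)x^{-2}dx=\lim_{y\downarrow0}\mathcal G(iy)/y=(a_+a_-)^{-1/2}$. Since $U=U_K$,
\[
s=\frac1{\sqrt{a_+a_-}}\int_0^Kv^{1/g}\,dv=s(K/d).
\]
This determines $K$ independently of the subsequence chosen in Step 2. \qed

\section{Regularizing effects of MR-II}\label{s5}

We measure errors by $\mathcal E_k=k_0^{2\alpha\beta-1}\|x^{(k)}-x_{true}\|^2$. In the eigenbasis,
\begin{equation}\label{error}
\mathcal E_k=\frac1{k_0}\sum_{j\le n}\frac{\bigl((1-r_k(t_j))\xi_j-r_k(t_j)|t_j|^{1+\beta}\bigr)^2}{t_j^2}.
\end{equation}
The same quantity for TSVD is $k_0^{-1}\bigl(\sum_{j\le k}\xi_j^2t_j^{-2}+\sum_{j>k}|t_j|^{2\beta}\bigr)$. If $k/k_0\to z\in[0,\infty]$, it tends to
\[
\frac{z^{2\alpha+1}}{2\alpha+1}+\frac{z^{1-2\alpha\beta}}{2\alpha\beta-1},
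\]
which is smallest at $z=1$. Hence, for every $\alpha>0$,
\begin{equation}\label{tsvd}
k_0^{2\alpha\beta-1}\min_k\|x_k-x_{true}\|^2\to E_{tsvd}:=\frac1{2\alpha+1}+\frac1{2\alpha\beta-1}.
\end{equation}

\begin{thm}\label{main}
Assume {\rm(M)} with $\alpha>1/2$. Let $L=k_0^{\alpha/(\alpha+d)}$, and define $R_s$, $E$ and $s(\kappa)$ by \eqref{defR}, \eqref{defE} and \eqref{clock}. The following limits hold in probability.
\begin{itemize}
\item[\rm(i)] If $k/L\to\kappa\in(0,\infty)$, then $r_k\to R_{s(\kappa)}$ locally uniformly and $\mathcal E_k\to E(s(\kappa))$. If $k/L$ tends to $0$ or $\infty$, then $\mathcal E_k\to\infty$.
\item[\rm(ii)] The minimizers of $\kappa\mapsto E(s(\kappa))$ form a nonempty compact subset of $(0,\infty)$. If $k_*$ is the index of a best MR-II iterate, the distance from $k_*/L$ to this set tends to zero. Moreover,
\begin{equation}\label{ratio}
\frac{\min_k\|x^{(k)}-x_{true}\|}{\min_k\|x_k-x_{true}\|}\to\Gamma(\alpha,\beta,p):=\left(\frac{\min_{s>0}E(s)}{E_{tsvd}}\right)^{1/2}\in(0,\infty).
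\end{equation}
\end{itemize}
\end{thm}

{\em Proof}.
For the fixed realization, take any sequence of indices $k=k(\eta)$. Passing to a subsequence, assume that $k/L\to\kappa\in[0,\infty]$ and $\rho_k:=\rho(r_k)\to\rho\in[0,\infty]$.

\emph{Case $0<\rho<\infty$.} Theorems~\ref{limit} and~\ref{count} give $0<\kappa<\infty$ and $r_k\to R_{s(\kappa)}$. By \eqref{lln}, the part of \eqref{error} with $\delta\le|t_j|\le T$ converges to the corresponding part of \eqref{defE}. By \eqref{inside} and \eqref{dyadic}, the part with $|t_j|<\delta$ is at most $C(\delta^{2-\gamma}+\delta^{2\beta-\gamma})$. For $|t_j|>T$, write the numerator as $(\xi_j-r_k(t_j)\zeta_j)^2$. By \eqref{dyadic} and \eqref{apriori}, this part is at most $CT^{-2}$. Hence $\mathcal E_k\to E(s(\kappa))$.

\emph{Case $\rho=0$.} Here $r_k\to1$ locally uniformly on $\R$. So $\liminf\mathcal E_k\ge\int_{1\le|t|\le T}|t|^{2\beta}d\omega$ for every $T$, and $\mathcal E_k\to\infty$.

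\emph{Case $\rho=\infty$.} From \eqref{error} and \eqref{dyadic},
\begin{equation}\label{Z}
Z:=\int_{|t|\le1}\frac{(1-r_k)^2}{t^2}\,d\mu_\eta\le2\mathcal E_k+C .
\end{equation}
Suppose that $Z$ is bounded along a subsequence. Since $x^4\psi(x)\le C(1-\psi(x))^2$ for $x\ge0$, \eqref{inside} gives
\[
\rho_k^2t^2r_k\le C\rho_k^{-2}(1-r_k)^2/t^2\qquad\text{on }\mathcal I .
\]
Then \eqref{outside} yields
\[
\int_{\R\setminus\mathcal I}r_k^2\,d\mu_\eta\le C\rho_k^{-2}Z+6\int_{|t|>1}\rho_k^2t^2\psi(\rho_k|t|)\,d\mu_\eta\to0 .
\]
Together with \eqref{inside}, this shows that $\int_{|t|\ge\delta}r_k^2d\mu_\eta\to0$ for each $\delta>0$. So $\liminf Z\ge\int_{\delta\le|t|\le1}t^{-2}dw$, which is unbounded as $\delta\to0$. This contradiction proves that $\mathcal E_k\to\infty$.

To finish (i), we show that $0<\kappa<\infty$ excludes the last two cases. Along the path, $\rho(r)$ varies continuously from $0$ to $\rho(r_n)\ge1/|t_n|$, and $1/|t_n|\to\infty$.

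Suppose that $\rho=\infty$. For each fixed $\varrho\ge1$, there are path polynomials of index at most $k$ with $\rho(r)=\varrho$. By Theorems~\ref{limit} and~\ref{count}, a subsequence converges to some $R_s$ with $s\le s(\kappa)$. Then \eqref{pw} and \eqref{apriori} give
\[
\varrho^4=R_s''(0)^2\le C\int_{|t|\ge1}R_s^2\,dw\le C\varrho^\gamma,
\]
with $C$ independent of $\varrho$. This is false for large $\varrho$.

Suppose that $\rho=0$. For each fixed $\varrho>0$, there are path polynomials of index at least $k$ with $\rho(r)=\varrho$. They give a limit $R_s$ with $s\ge s(\kappa)$. By \eqref{inside}, $R_s\ge1-\varrho^2t^2$ for $|t|\le1/\varrho$. Since the sets $\mathcal A_s$ increase with $s$,
\[
J(R_{s(\kappa)})\ge J(R_s)\ge c\varrho^{\gamma-m}-C\varrho^\gamma .
\]
This is false for small $\varrho$, and (i) is proved.

For the fixed realization, we have proved (i) along all subsequences and for all choices of indices. A diagonal argument then shows that $E(s(\kappa))$, extended by $+\infty$ at both ends, is continuous on $[0,\infty]$. Applying (i) to subsequences of $k_*$ and to $k=\lfloor\kappa L\rfloor$ gives $\min_k\mathcal E_k\to\min_sE(s)$ and the assertion on $k_*/L$. Now \eqref{ratio} follows from \eqref{tsvd}. \qed

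\medskip
The restriction on $\alpha$ is sharp, and $\Gamma$ has no upper bound that depends on the matrix alone.

\begin{thm}\label{sharp}
Assume {\rm(M)}.
\begin{itemize}
\item[\rm(i)] If $\alpha\le1/2$, the ratio in \eqref{ratio} tends to infinity in probability.
\item[\rm(ii)] For fixed $\alpha>1/2$ and $p$, we have $\Gamma(\alpha,\beta,p)\to\infty$ as $\beta\to\infty$.
\end{itemize}
\end{thm}

{\em Proof}.
(i) The proofs that $\mathcal E_k\to\infty$ for $\rho=0$ and $\rho=\infty$ did not use $\gamma<2$. If $0<\rho<\infty$, then \eqref{inside} gives $1-r_k\ge ct^2$ on a fixed interval $|t|\le\delta\le1$. So $\liminf Z\ge c\int_{|t|\le\delta}t^2d\omega$, which is infinite for $\gamma\ge2$. By \eqref{Z}, $\mathcal E_k\to\infty$ along every sequence of indices. The claim follows from \eqref{tsvd}.

(ii) By Theorem~\ref{main}, each $R_s$ is a limit of residual polynomials. With $\rho^2=-R_s''(0)$, it inherits the growth bound in \eqref{gauss}, and \eqref{inside} for $|t|<1/\rho$. Therefore
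\[
E(s)\ge\int_{|t|<1/\rho}\frac{(1-\psi(\rho|t|))^2}{t^2}\,d\omega=c\rho^{2+\gamma},
\]
where $c>0$ depends only on $\gamma$.

Suppose that $\min_sE(s)$ stays bounded along a sequence $\beta\to\infty$. Then $\rho$ stays bounded at the minimizing $s$, and a subsequence of the corresponding $R_s$ converges to an entire function $R$ with $R(0)=1$. But $\int_2^3t^{2\beta}R_s^2d\omega$ is bounded, which forces $R=0$ on $[2,3]$. This is impossible. Since $E_{tsvd}$ stays bounded, $\Gamma\to\infty$. \qed

\medskip
{\bf Remark 5.1}\ \ With probability tending to one, MR-II has the full regularization if $\Gamma<1$, and only the partial regularization if $\Gamma>1$. By Theorem~\ref{sharp}, the second case occurs for every moderately ill-posed spectrum in (M) once $\beta$ is large enough. If full regularization is understood up to a constant factor, then in (M) it holds exactly for $\alpha>1/2$. This range includes mildly ill-posed problems.

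\medskip
{\bf Remark 5.2}\ \ For $\alpha>1/2$ we have $k_*/k_0\to0$. The best iterate thus lies in a Krylov subspace whose dimension is far too small to approximate the $k_0$-dimensional dominant eigenspace. Its accuracy does not rest on the approximation of that eigenspace studied in \cite{hj}.

\section{Relationships between MR-II and LSQR}\label{s6}

Up to a bounded number, $k$ steps of MR-II use $k$ products with $A$, and $k$ steps of LSQR use $2k$. Let $R_s^\circ$, $E^\circ$ and $s^\circ(\kappa)$ denote the quantities \eqref{defR}, \eqref{defE} and \eqref{clock} for $p=1/2$.

\begin{thm}\label{lsqr}
Assume {\rm(M)} with $\alpha>1/2$, and understand all limits in probability. If $2k/k_0^{\alpha/(\alpha+1)}\to\kappa\in(0,\infty)$, then the rescaled residual polynomial and the normalized squared error of the $k$th LSQR iterate converge to $R_s^\circ$ and $E^\circ(s)$, where
\[
s=s^\circ\bigl(2^{-\alpha/(\alpha+1)}\kappa\bigr).
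\]
For $\kappa\in\{0,\infty\}$ the normalized error tends to infinity. Furthermore:
\begin{itemize}
\item[\rm(i)] If $p=1/2$, the ratio of the best LSQR and MR-II errors tends to one. To produce any given limiting filter, LSQR needs asymptotically $2^{\alpha/(\alpha+1)}$ times as many products as MR-II.
\item[\rm(ii)] If $A$ is definite, the ratio of the best errors has a finite positive limit. The number of products needed for the best LSQR iterate, divided by that for the best MR-II iterate, has the exact order $k_0^{\alpha/((\alpha+1)(\alpha+2))}$.
\end{itemize}
\end{thm}

{\em Proof}.
The $k$th LSQR residual polynomial minimizes $\int r^2d\mu_\eta$ among even polynomials of degree at most $2k$ with $r(0)=1$. By symmetry and uniqueness, it is the polynomial $r_{2k-1}$ of Section~\ref{s2} for the measure
\[
\frac1{2k_0}\sum_j\zeta_j^2(\delta_{t_j}+\delta_{-t_j}).
\]
This measure satisfies \eqref{dyadic} and converges to $w$ with $p=1/2$. Its nodes satisfy (N1) and (N2) with $d=1$ and $c_+=c_-=1$. For even $r$, the sum \eqref{error} does not involve the signs of the $t_j$. The proofs of Theorems~\ref{limit}, \ref{count} and~\ref{main} therefore apply, with $c_\pm=1$ in place of $c_\pm=1/2$.

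By \eqref{arcsine}, this change multiplies $a_\pm$ by $2^\alpha$. Formula \eqref{clock} then gives
\[
s=2^{-\alpha}s^\circ(\kappa)=s^\circ(2^{-\alpha/(\alpha+1)}\kappa).
\]
Distinct values of $s$ give distinct filters, since $s$ is their exact exponential type. Assertions (i) and (ii) follow by applying Theorem~\ref{main} to both methods and using $\frac\alpha{\alpha+1}-\frac\alpha{\alpha+2}=\frac\alpha{(\alpha+1)(\alpha+2)}$. \qed

\medskip
{\bf Remark 6.1}\ \ The factor in (i) arises because LSQR places zeros at both $\lambda_j$ and $-\lambda_j$ for each large eigenvalue, while MR-II needs only one of them. The factor is always below two, and it tends to two as $\alpha\to\infty$. This is consistent with the experiments on rapidly decaying spectra in \cite{hj}.

\section{Two test problems}\label{s7}

We now show that $\Gamma<1$ does occur. In both examples $d\tilde\omega=du/(2u^2)$. We write
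\[
R_s(u^d)=\int_0^s\varphi(x)\cos(ux)\,dx,\qquad\Phi_l(x)=\int_x^s\frac{(v-x)^{l-1}}{(l-1)!}\varphi(v)\,dv,
\]
with $\varphi$ even. Condition \eqref{euler} then becomes a differential equation for $\varphi$ on $(-s,s)$. It suffices to evaluate $E$ at one convenient value of $s$.

\subsection{A mildly ill-posed indefinite problem}

Let $\lambda_j=(-1)^j/j$ and $\beta=1$, so that $\alpha=1$, $p=1/2$ and $E_{tsvd}=4/3$. Condition \eqref{euler} and membership in $\mathcal A_s$ read
\[
\varphi^{(4)}+\varphi=0,\qquad\varphi(s)=0,\qquad\int_0^s\varphi\,dx=1 .
\]
Plancherel's theorem gives $E(s)=\frac\pi2\int_0^s(\varphi^2+\Phi_2^2)\,dx$.

Take $s=\pi/\sqrt2$, and put $z=x/\sqrt2$ and $T=\tanh(\pi/2)$. Then
\[
\varphi=\frac{\sqrt2\cos z\cosh z}{\cosh(\pi/2)},\qquad\Phi_2=\sqrt2\left(\frac\pi2-T-z+\frac{\sin z\sinh z}{\cosh(\pi/2)}\right).
\]
Integration gives
\[
E(\pi/\sqrt2)=\sqrt2\,\pi\left(\frac{T^3+(\pi/2-T)^3}3+\frac1{\cosh(\pi/2)}-\frac T2\right)=1.289\ldots<\frac43 .
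\]
Thus $\Gamma(1,1,1/2)<1$. Here $a_\pm=\pi/2$ and $s(\kappa)=\kappa^2/\pi$. With probability tending to one, the MR-II iterate with $k=\lfloor2^{-1/4}\pi\sqrt{k_0}\rfloor$ is strictly more accurate than every TSVD solution.

\subsection{The problem deriv2}

Huang and Jia use deriv2 \cite{hansen07} to illustrate the partial regularization. The underlying integral operator has eigenvalues $-(\pi j)^{-2}$, and the solution $x(t)=t$ has coefficients $\pm\sqrt2/(\pi j)$. Discretized in its eigenbasis and rescaled, this is the definite case of (M) with $\alpha=2$ and $\beta=1/2$. So $E_{tsvd}=6/5$.

The conditions on $\varphi$ are now
\[
\varphi^{(8)}=\varphi'',\qquad\varphi(s)=\varphi'(s)=0,\qquad\int_0^s\varphi\,dx=1,\qquad\int_0^sx^2\varphi\,dx=0,
\]
and $E(s)=\frac\pi2\int_0^s(\varphi^2+\Phi_3^2)\,dx$. The even solutions of the differential equation are
\[
\varphi=q_0+q_1\cosh x+q_2\cosh\frac x2\cos\frac{\sqrt3x}2+q_3\sinh\frac x2\sin\frac{\sqrt3x}2 .
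\]
For $s=\sqrt3\pi$, the four linear conditions give
\[
(q_0,q_1,q_2,q_3)\approx(0.44617,\ -0.0085488,\ 0.10806,\ -0.071435).
\]
The function $P=\Phi_3+\varphi'''$ is the cubic $q_4x+x^2/2-q_0x^3/6$, and $P(s)=\varphi'''(s)$ gives $q_4\approx-0.80035$. Integration by parts, using $\varphi^{(6)}=\varphi-q_0$, yields
\[
\int_0^s(\varphi^2+\Phi_3^2)\,dx=\bigl(2\varphi(0)-q_0\bigr)-\varphi''(s)\varphi'''(s)+\int_0^sP^2dx\approx0.6452-0.8403+0.9403 .
\]
Hence $E(\sqrt3\pi)=1.17\ldots<6/5$, and $\Gamma(2,1/2,1)<1$.

Here $a_\pm=\pi$ and $s(\kappa)=2\kappa^2/\pi$. With probability tending to one, the iterate with $k=\lfloor(3/4)^{1/4}\pi\sqrt{k_0}\rfloor$ is more accurate than every TSVD solution. In the small noise limit, MR-II thus has the full regularization for this problem without a hybrid step.

\section{Conclusions}\label{s8}

For the power-law model (M) with $\alpha>1/2$, we have found the limits of the MR-II filter and error as functions of the rescaled iteration number. They give the limiting accuracy relative to TSVD, the location of semi-convergence, and the cost relative to LSQR. The degree of ill-posedness decides whether MR-II is within a constant of TSVD, and the threshold is $\alpha=1/2$. It does not decide the full regularization in the strict sense: for each matrix of Section~\ref{s7}, MR-II is better than TSVD for one value of $\beta$ and worse for all large $\beta$.

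Several questions remain. We have not described the whole parameter set on which $\Gamma<1$, nor shown that $E$ has a single minimizer. For severely ill-posed problems our comparison holds only up to a constant. We have also not treated MINRES, the hybrid methods, or the choice of the best iterate from the data.

\end{document}
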